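\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rank}{\mathrm{rank}}

\title{Global Optimality of Subspace Exclusion Codes\\ Among Binary Linear Coset Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace exclusion code has as its generator columns the vectors of $\F_2^\kappa$ outside a subspace of dimension $u$. For every $0\le u<\kappa$ and every erasure probability in $(0,1)$, this code is shown to have the least equivocation loss over the binary erasure wiretap channel among all binary linear codes of its length and dimension. The optimum is unique up to equivalence. Earlier optimality results for equivocation in this family concern $u=0$ and $u=\kappa-1$. The conclusion also holds for total variation distance, for R\'enyi divergences of order in $(0,2]$, and for the dual codes. It follows from an explicit bound that applies at every blocklength and is attained by subspace exclusion codes. The same bound proves the binary case of a conjecture on the number of bases of Bose--Burton geometries.
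\end{abstract}

\section{Introduction}
Coset coding is the standard way to obtain secrecy over a wiretap channel with a noiseless main link~\cite{Wyner,OzarowWyner}. Over the binary erasure wiretap channel (BEWC), the leakage of a coset code is governed by the rank of a random set of generator columns. Despite this simple description, few codes are known to have the least leakage for their length and dimension.

Hunn and Harrison~\cite{HH} wrote the equivocation loss as a signed sum over the subspaces of $\F_2^\kappa$, and used the formula to study \emph{subspace exclusion codes}, of length $2^\kappa-2^u$. These are also known as MacDonald codes or Bose--Burton geometries~\cite{BoseBurton}. They proved \emph{local} optimality in equivocation for $u=0$, and for $u=\kappa-1$ under a radius constraint~\cite[Thms.~3 and 4]{HH}. Their global results concern the $\chi^2$ divergence. For $u>0$ those proofs also use the radius constraint, which excludes matrices with repeated columns.

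Later work has treated the two ends of the family. As reported in~\cite{PB}, Swain and Harrison~\cite{SH} showed that Hamming, Hadamard and first-order Reed--Muller codes minimize the leakage at all erasure probabilities. Pathegama and Barg~\cite{PB} proved that universally optimal codes minimize R\'enyi leakage of order two, and asked about other orders. For the related problem of coverage depth, the simplex code ($u=0$) is optimal by~\cite{Gross,Kong}, and the first-order Reed--Muller code ($u=\kappa-1$) by~\cite{Gross}. In matroid theory, van der Pol, Walsh and Wigal~\cite[Sec.~7.3]{PWW} conjectured that the complement of a subspace has the most bases among subsets of $\F_2^\kappa$ of its size. They record the case $u=\kappa-1$ as known.

This paper treats the whole binary family. It extends the optimality theorems of~\cite{HH} as follows:
\begin{enumerate*}
\item every subspace exclusion code is proved to be the unique global minimizer of equivocation loss among binary linear codes of its size, with repeated columns allowed;
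\item an explicit lower bound on equivocation loss is given for binary linear codes of any length and dimension;
\item optimality is extended to total variation distance, to R\'enyi orders in $(0,2]$, and to the dual codes;
\item the conjecture of~\cite{PWW} for subsets of $\F_2^\kappa$ is proved, for independent sets of every size;
\item the two local minima found in~\cite{HH} are shown to be global in the continuous problems posed there.
\end{enumerate*}

The proof replaces the signed sum over all subspaces by a recursion over hyperplanes with nonnegative coefficients. Two ingredients are borrowed. Bounding a sum over codewords by a quadratic that is tight at the weights of the optimal code is familiar from linear programming bounds; see~\cite{CohnZhao}. For lengths up to $2^{\kappa-1}$ we pass to the quotient by the first sampled column, as in~\cite[Thm.~V.1]{Gross}.

\section{Background}
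\subsection{Coset Coding}
Let $\mathcal C$ be a binary linear code with a $\kappa\times n$ generator matrix $G$. A uniform message $M$ of $n-\kappa$ bits selects a coset of $\mathcal C$, and a uniform word of that coset is sent. The legitimate receiver sees this word. The eavesdropper sees $Z$, in which each bit is erased independently with probability $\epsilon$. We assume $0<\epsilon<1$ throughout.

\subsection{Code Performance Characterization}
Let $\mathcal I$ be the set of revealed positions, and put $\ell=|\mathcal I|-\rank(G_{\mathcal I})$. Given $Z$, the message is uniform on a fraction $2^{-\ell}$ of its values~\cite{OzarowWyner,Pfister}. The equivocation loss is therefore
\begin{equation}
I(M;Z)=\E[\ell]=n(1-\epsilon)-\E[\rank(G_{\mathcal I})].
\label{eq:loss}
\end{equation}
The total variation distance and the R\'enyi divergence of order $\alpha\ne1$ between $p_{MZ}$ and $p_Mp_Z$ are, respectively,
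\begin{equation}
1-\E[2^{-\ell}]\qquad\text{and}\qquad \frac1{\alpha-1}\log_2\E[2^{(\alpha-1)\ell}].
\label{eq:metrics}
\end{equation}
Order one gives \eqref{eq:loss}. Order two gives an increasing function of the $\chi^2$ divergence.

\section{Notation and Definitions}
\subsection{Code Specification}
Let $W=\F_2^\kappa$ and $N=2^\kappa$, with $\kappa\ge1$. Following~\cite{HH}, we describe a matrix by the probability vector $q$ on $W$ in which $q_v$ is the fraction of columns equal to $v$. We write $\zeta(S)=\sum_{v\in S}q_v$, and $\bar q$ for the uniform distribution on $W\setminus\{0\}$. A \emph{subspace exclusion matrix} has as its columns the elements of $W\setminus U$, each once, where $U$ is a subspace of dimension $u<\kappa$.

Let $R_t$ be the rank of $t$ independent draws from $q$, and put $\tau=-n\ln\epsilon$. If a Poisson number of column indices, with mean $\tau$, is drawn uniformly with replacement, then each index is missed independently with probability $\epsilon$. Hence, for any function $\omega$,
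\begin{equation}
\E[\omega(\rank(G_{\mathcal I}))]=\sum_{t\ge0}e^{-\tau}\frac{\tau^t}{t!}\,\E[\omega(R_t)].
\label{eq:poisson}
\end{equation}
In particular, the equivocation loss equals
\begin{equation}
l(n,\epsilon,q)=n(1-\epsilon)-\sum_{t\ge1}e^{-\tau}\frac{\tau^t}{t!}\,\E[R_t].
\label{eq:l}
\end{equation}
This expression is defined for every probability vector $q$. The Poisson sample lies in a subspace $S$ with probability $\epsilon^{n(1-\zeta(S))}$, so \eqref{eq:l} is the continuous function of~\cite[Thm.~1]{HH}.

\subsection{Spanning Probabilities}
For integers $m,r\ge0$ let $\theta_m(r)=\prod_{i=0}^{m-1}(1-2^{i-r})$. This is the probability that a uniform linear map $\F_2^r\to\F_2^m$ is onto. It is nondecreasing in $r$ and vanishes for $r<m$. For $m\ge1$ we have $\theta_m(r)=(1-2^{m-1-r})\theta_{m-1}(r)$ and $\theta_m(r+1)=(1-2^{-r-1})\theta_{m-1}(r)$. Consequently
\begin{align}
\theta_m(r+1)&=\theta_m(r)+(2^m-1)2^{-r-1}\theta_{m-1}(r)\label{eq:th1}\\
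&=2^{-m}\theta_m(r)+(1-2^{-m})\theta_{m-1}(r),\label{eq:th2}
\end{align}
and, for $1\le m\le\kappa$,
\begin{equation}
(2^{\kappa-r}-1)\frac{\theta_{m-1}(r)}{\theta_m(\kappa)}
=2^{\kappa+1-m}\left(\frac{\theta_{m-1}(r)}{\theta_{m-1}(\kappa)}-\frac{\theta_m(r)}{\theta_m(\kappa)}\right).
\label{eq:th3}
\end{equation}
For $0\le m\le\kappa$ and $t\ge1$ define
\begin{equation}
F_{m,t}(q)=\E[\theta_m(R_t)]/\theta_m(\kappa).
\end{equation}
This is the probability that the $t$ draws span a uniformly chosen $m$-dimensional quotient of $W$.

For a hyperplane $H$ of $W$, put $s_H=2\zeta(H)$ and let $q_H$ be $q$ conditioned on $H$. The quantity $F_{m,t}(q_H)$ is always computed in the ambient space $H$, of dimension $\kappa-1$. In a sum over the $N-1$ hyperplanes, a term containing the factor $s_H^t$ is zero when $s_H=0$.

\subsection{The Bounding Function}
For $0\le m\le\kappa$ and $0\le d\le\min\{m,t\}$ let
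\begin{equation}
A_d(\kappa,m,t)=\theta_{m-d}(t-d)\prod_{i=0}^{d-1}\frac{2^{m-i}-1}{2^{t-i}(2^{\kappa-i}-1)}.
\end{equation}
Set $A_d=0$ for larger $d$, and put $C_d=A_d+A_{d+1}$.

A \emph{path} is a sequence $d_1,\dots,d_t$ with $d_1=0$ and all increments in $\{0,1\}$. Write $z_d(y)=1-(2^d-1)y$ and $z_+=\max\{z,0\}$. For $y\ge0$ define
\begin{equation}
Y_{d,t}(y)=\sum_{\text{paths with }d_t=d}z_d(y)\prod_{i=1}^{t-1}\big(z_{d_i}(y)\big)_+,
\qquad
V_{\kappa,m,t}(y)=\sum_{d=0}^{t-1}C_d(\kappa,m,t)\,Y_{d,t}(y).
\label{eq:V}
\end{equation}
The last factor of each path is not truncated. We have $Y_{0,t}=1$, and $Y_{d,t}=0$ for $d\ge t$. For $y<0$ we continue $V_{\kappa,m,t}$ along its tangent line at zero. Finally, put
\begin{equation}
\delta_j=\frac1{2^j-1}\quad(j\ge1),\qquad y^*=\frac{2y}{1-y}\quad(0\le y<1).
\end{equation}
Thus $z_j(\delta_j)=0$ and $\delta_{j+1}^*=\delta_j$. A matrix with $n$ columns will be compared with $V_{\kappa,m,t}(\delta)$, where $\delta=N/n-1$. A subspace exclusion matrix has $\delta=\delta_{\kappa-u}$.

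\subsection{Example}
For $\kappa=m=t=3$, the number $n^3F_{3,3}(q)/6$ counts the bases among the columns, and
\[
V_{3,3,3}=\tfrac38+\tfrac1{16}z_1\big(1+(z_1)_+\big)+\tfrac1{32}(z_1)_+z_2 .
\]
At $n=4,5,6,7$, the values of $n^3V_{3,3,3}(\delta)/6$ are $4$, $25/3$, $16$ and $28$. Subspace exclusion matrices attain the first, third and fourth. Five distinct nonzero columns contain $8$ bases.

\section{Analytical Results}
We first state five lemmas, whose proofs are in the appendices. We then prove the bound $F\le V$ and derive the optimality results from it.

\subsection{Supporting Lemmas}
Throughout, $\sigma=(2^m-1)/\big(2^{t+1}(N-1)\big)$.

\begin{lemma}\label{lem:rec}
For every probability vector $q$ on $W$, every $1\le m\le\kappa$, every $t\ge1$ and every real $\rho$,
\begin{equation}
F_{m,t+1}(q)=(1-\eta)F_{m,t}(q)+\eta F_{m-1,t}(q)
+\sigma\sum_H(1+\rho-s_H)\,s_H^t\,F_{m-1,t}(q_H),
\label{eq:rec}
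\end{equation}
where $\eta=(1-\rho)(1-2^{-m})$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:rec}.\end{proof}

\begin{lemma}\label{lem:unif}
For every probability vector $q$ on $W$, every $0\le m\le\kappa$ and every $t\ge1$, we have $F_{m,t}(q)\le F_{m,t}(\bar q)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:unif}.\end{proof}

\begin{lemma}\label{lem:id}
Let $1\le m\le\kappa$ and $0\le d<t$, and write $C_i^+=C_i(\kappa,m,t+1)$. Then
\begin{align}
C_d^+&=2^{-m}C_d(\kappa,m,t)+(1-2^{-m})C_d(\kappa,m-1,t),\label{eq:C1}\\
C_d^+-C_d(\kappa,m,t)&=(N-2^{d+1})C_{d+1}^+-(2^d-1)C_d^+,\label{eq:C2}\\
C_{d+1}^+&=\sigma\,C_d(\kappa-1,m-1,t).\label{eq:C3}
\end{align}
Moreover, for $0\le y<1$,
\begin{align}
Y_{d+1,t+1}(y)&=Y_{d+1,t}(y)+(1-y)^tY_{d,t}(y^*),\label{eq:Y1}\\
Y_{d+1,t+1}(y)&\le z_{d+1}(y)\big(Y_{d,t}(y)+Y_{d+1,t}(y)\big).\label{eq:Y2}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:id}.\end{proof}

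The next lemma uses the integrality of the column multiplicities. For a matrix with distinct columns it reduces to Parseval's identity. The truncation is what allows repeated columns to be handled.

\begin{lemma}\label{lem:moment}
For every binary $\kappa\times n$ matrix with $1\le n<N$, and $\delta=N/n-1$,
\begin{equation}
\sum_H\min\left\{1,\frac{(1-s_H)^2}{\delta^2}\right\}\ge\frac1\delta .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:moment}.\end{proof}

\begin{lemma}\label{lem:shape}
Let $t\ge2$, $0\le m\le\min\{\kappa,t\}$ and $V=V_{\kappa,m,t}$.
\begin{enumerate}[label=(\alph*)]
\item $V$ is nonincreasing and $V(1)>0$.
\item Suppose that $\delta_\kappa\le\delta<1$ and $V(\delta^*)\ge0$. There is a $\rho\in(0,1/t]$ such that
\[
\Omega(s)=(1+\rho-s)_+\,s^t\,V\!\left(\frac{1+\delta}s-1\right)
\]
satisfies $0\le\Omega(1-\delta)\le\Omega(1)$ and, for all $s>0$,
\begin{equation}
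\Omega(s)\le\Omega(1)-\big(\Omega(1)-\Omega(1-\delta)\big)\min\left\{1,\frac{(1-s)^2}{\delta^2}\right\}.
\label{eq:major}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:shape}.\end{proof}

\subsection{A Bound on Spanning Probabilities}
\begin{theorem}\label{thm:span}
Let $q$ describe a binary $\kappa\times n$ matrix, of any rank. For all $0\le m\le\kappa$ and $t\ge1$,
\begin{equation}
F_{m,t}(q)\le V_{\kappa,m,t}(2^\kappa/n-1).
\label{eq:main}
\end{equation}
Equality holds for every subspace exclusion matrix.
\end{theorem}

\begin{proof}
Put $\delta=N/n-1$. Both sides equal one if $m=0$, and both vanish if $m>t$. For $m=t=1$ the right side is $N/(2(N-1))$ and the left side is $1-q_0$ times this number. This settles $t=1$.

\emph{Equality.} Consider the matrix that excludes $U$. The $1/\delta$ hyperplanes containing $U$ have $s_H=1-\delta$, and all others have $s_H=1$. Lemma~\ref{lem:rec} with $\rho=0$ gives
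\[
F_{m,t+1}(q)=2^{-m}F_{m,t}(q)+(1-2^{-m})F_{m-1,t}(q)+\sigma(1-\delta)^tF_{m-1,t}(q_H)
\]
for any $H\supseteq U$. If $\delta<1$, then $q_H$ describes a subspace exclusion matrix with parameter $\delta^*$. By \eqref{eq:C1}, \eqref{eq:C3} and \eqref{eq:Y1}, the function $V$ satisfies the same recursion. If $\delta=1$, the last term is absent and $V(1)=C_0$, so \eqref{eq:C1} suffices. Equality follows by induction on $t$.

\emph{Lengths $n\ge N-1$.} Here $\delta\le\delta_\kappa$. Lemma~\ref{lem:unif}, the equality case $u=0$ and Lemma~\ref{lem:shape}(a) give
\[
F_{m,t}(q)\le F_{m,t}(\bar q)=V_{\kappa,m,t}(\delta_\kappa)\le V_{\kappa,m,t}(\delta).
\]
This covers $\kappa=1$, so assume $\kappa\ge2$. We may also assume $q_0=0$, since replacing a zero column by a nonzero one cannot lower $R_t$.

\emph{Two draws.} Two draws have rank one with probability $\sum_vq_v^2\ge1/n$, and rank two otherwise. If that probability is exactly $1/n$, the values of $F_{1,2}$ and $F_{2,2}$ are
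\begin{equation}
\frac{N(3-1/n)}{4(N-1)}\qquad\text{and}\qquad\frac{3N^2(1-1/n)}{8(N-1)(N-2)}.
\label{eq:two}
\end{equation}
Substituting $z_1=2-N/n$ in $V_{\kappa,m,2}=C_0+C_1z_1$ gives the same two numbers. This proves \eqref{eq:main} for $t=2$.

\emph{Lengths $n\le N/2$.} Let $t\ge2$ and condition on the first draw $v$. Then $R_t-1$ is the rank of the images of the other draws in $W/\langle v\rangle$. Each image is zero with probability $q_v\ge1/n\ge2/N$. Condition also on which images are zero. By \eqref{eq:th2} and Lemma~\ref{lem:unif}, making the other images uniform on the nonzero vectors cannot decrease $\E[\theta_m(R_t)]$. Neither can then lowering the probability of a zero image to $1/n$ for the second draw and to $2/N$ for the later ones.

Thus $F_{m,t}(q)\le\tilde F_{m,t}$, where $\tilde F$ refers to the following experiment. The first two vectors have rank one with probability $1/n$ and rank two otherwise, and all later vectors are uniform on $W$. A uniform vector raises the rank from $r$ with probability $1-2^{r-\kappa}$. Hence \eqref{eq:th1} and \eqref{eq:th3} give
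\[
\tilde F_{m,t+1}=2^{-m}\tilde F_{m,t}+(1-2^{-m})\tilde F_{m-1,t}.
\]
Since $\delta\ge1$, we have $V_{\kappa,m,t}(\delta)=C_0+C_1z_1(\delta)$ for $t\ge2$. This obeys the same recursion by \eqref{eq:C1}, and it agrees with $\tilde F$ at $t=2$ by \eqref{eq:two}. So $\tilde F_{m,t}=V_{\kappa,m,t}(\delta)$.

\emph{Lengths $N/2<n\le N-2$.} We use induction on $t$, simultaneously for all dimensions and lengths. Assume \eqref{eq:main} for some $t\ge2$, and let $1\le m\le\min\{\kappa,t+1\}$. Write $\hat V=V_{\kappa-1,m-1,t}$. A hyperplane $H$ contains $s_Hn/2$ columns. If $s_H>0$, the induction hypothesis therefore gives
\begin{equation}
0\le F_{m-1,t}(q_H)\le\hat V\!\left(\frac{1+\delta}{s_H}-1\right).
\label{eq:section}
\end{equation}
Applied to any $(\kappa-1)\times(n-N/2)$ matrix, it also gives $\hat V(\delta^*)\ge0$. Since $\delta_{\kappa-1}\le\delta<1$, Lemma~\ref{lem:shape}(b) applies to $\hat V$. Use the resulting $\rho$ in \eqref{eq:rec}.

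Each term of the hyperplane sum is at most the right side of \eqref{eq:major} at $s=s_H$. For $0<s_H\le1+\rho$ this follows from \eqref{eq:section}. For other $s_H$ the term is nonpositive, while that right side is nonnegative. Lemma~\ref{lem:moment} now bounds the hyperplane sum by
\begin{equation}
(N-1)\Omega(1)-\frac{\Omega(1)-\Omega(1-\delta)}\delta
=\left(N-1-\frac1\delta\right)\rho\,\hat V(\delta)+\left(1+\frac\rho\delta\right)(1-\delta)^t\,\hat V(\delta^*).
\label{eq:sum}
\end{equation}
Write $Y_d=Y_{d,t}(\delta)$ and $\tilde Y_d=(1-\delta)^tY_{d,t}(\delta^*)$. Since $0\le\eta\le1$, the induction hypothesis and \eqref{eq:C1} bound the first two terms of \eqref{eq:rec} by
\[
\sum_{d=0}^{t-1}\Big(C_d^+-\rho\big(C_d^+-C_d(\kappa,m,t)\big)\Big)Y_d .
\]
Add $\sigma$ times \eqref{eq:sum} and apply \eqref{eq:C2} and \eqref{eq:C3}. The result is
\begin{align*}
F_{m,t+1}(q)\le{}&\sum_{d=0}^{t-1}\big(C_d^+Y_d+C_{d+1}^+\tilde Y_d\big)\\
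&+\rho\sum_{d=0}^{t-1}\left[(2^d-1)C_d^+Y_d+C_{d+1}^+\left((2^{d+1}-1)Y_d+\frac{\tilde Y_d-Y_d}\delta\right)\right].
\end{align*}
Shift the index in the terms containing $C_d^+$, recalling that $Y_0=1$ and $Y_t=0$. By \eqref{eq:Y1}, the right side becomes
\[
V_{\kappa,m,t+1}(\delta)+\frac\rho\delta\sum_{d=0}^{t-1}C_{d+1}^+\Big[Y_{d+1,t+1}(\delta)-z_{d+1}(\delta)(Y_d+Y_{d+1})\Big].
\]
Every bracket is nonpositive by \eqref{eq:Y2}. This completes the induction.
\end{proof}

\begin{corollary}\label{cor:bases}
Let $0\le u<\kappa$. Among binary $\kappa\times(2^\kappa-2^u)$ matrices, a subspace exclusion matrix has the most independent column sets of each size. For every $t$, it also maximizes the probability that $t$ columns drawn uniformly with replacement span $W$.
\end{corollary}
\begin{proof}
For $t\le\kappa$, the number of independent $t$-sets is $F_{t,t}(q)$ times a positive factor depending only on $n$, $\kappa$ and $t$. The spanning probability is $F_{\kappa,t}(q)$.
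\end{proof}
The first assertion contains the conjecture of~\cite{PWW} for subsets of $\F_2^\kappa$.

\subsection{Equivocation Loss of Subspace Exclusion Codes}
We now prove the principal result.

\begin{theorem}\label{thm:equiv}
Let $0<\epsilon<1$ and $\tau=-n\ln\epsilon$. Every binary linear code of length $n$ and dimension $\kappa\ge1$ satisfies
\begin{equation}
I(M;Z)\ge n(1-\epsilon)-\sum_{t\ge1}e^{-\tau}\frac{\tau^t}{t!}\sum_{m=1}^\kappa\frac{\theta_m(\kappa)}{1-2^{-m}}\,V_{\kappa,m,t}(2^\kappa/n-1).
\label{eq:bound}
\end{equation}
If $n=2^\kappa-2^u$ with $0\le u<\kappa$, equality holds if and only if the generator matrix is a subspace exclusion matrix.
\end{theorem}

\begin{proof}
We first note that
\begin{equation}
r=\sum_{m\ge1}\frac{\theta_m(r)}{1-2^{-m}}.
\label{eq:rank}
\end{equation}
Both sides vanish at $r=0$. By \eqref{eq:th1}, the increment of the right side is
\[
\sum_{m\ge1}2^{m-1-r}\theta_{m-1}(r)=\sum_{m\ge1}\big(\theta_{m-1}(r)-\theta_m(r)\big)=1.
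\]
Substituting \eqref{eq:rank} in \eqref{eq:l} and applying Theorem~\ref{thm:span} gives \eqref{eq:bound}, with equality for subspace exclusion matrices.

Suppose now that $n=N-2^u$ and equality holds. All weights in \eqref{eq:bound} are positive, so $F_{1,t}(q)$ has the subspace exclusion value for every $t$. The function $\theta_1$ is strictly increasing. Hence $t=1$ forces $q_0=0$. Then $t=2$ forces $\sum_vq_v^2=1/n$, so the columns are distinct.

For $X\subseteq W$, let $T(X)$ count the ordered triples in $X$ with sum zero. Let $X$ be the complement of the column set, so that $|X|=2^u$. The case $t=3$ forces $T(W\setminus X)$ to have the subspace exclusion value. The Fourier transforms of the indicators of $X$ and $W\setminus X$ are opposite at every nonzero point, which gives
\[
T(X)+T(W\setminus X)=(|X|^3+n^3)/N .
\]
Therefore $T(X)=|X|^2$, as for a subspace. This says that $X$ is closed under addition.
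\end{proof}

\subsection{Other Secrecy Metrics and Dual Codes}
\begin{theorem}\label{thm:other}
Let $0<\epsilon<1$, $0\le u<\kappa$ and $n=2^\kappa-2^u$. Measure leakage by total variation distance, or by R\'enyi divergence of any order $0<\alpha\le2$.
\begin{enumerate}[label=(\alph*)]
\item Among binary linear codes of length $n$ and dimension $\kappa$, the minimizers are exactly the subspace exclusion codes.
\item Among binary linear codes of length $n$ and dimension $n-\kappa$, the minimizers are exactly the duals of subspace exclusion codes.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\omega(r)=\psi(2^{-r})$, where $\psi'<0$ and $(-1)^m\psi^{(m)}\ge0$ on $(0,1]$ for all $m\ge1$. Newton interpolation at $1,2^{-1},\dots,2^{-\kappa}$ gives
\[
\omega(r)=\sum_{m=0}^\kappa(-1)^m2^{-\binom m2}\,\psi[1,2^{-1},\dots,2^{-m}]\;\theta_m(r)\qquad(0\le r\le\kappa),
\]
where square brackets denote divided differences. The coefficients with $m\ge1$ are nonnegative, and the one with $m=1$ is positive. By \eqref{eq:poisson} and Theorem~\ref{thm:span}, subspace exclusion matrices maximize $\E[\omega(\rank(G_{\mathcal I}))]$. They are the only maximizers, by the equality argument in Theorem~\ref{thm:equiv}. This applies to $\omega(r)=r$, to $-2^{-ar}$ for $0<a\le1$, and to $2^{-ar}$ for $a<0$.

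For part (a), put $c=\epsilon+2^a(1-\epsilon)$. With the erasure probability shown as a subscript,
\[
\E_\epsilon[2^{a\ell}]=c^n\,\E_{\epsilon/c}\big[2^{-a\,\rank(G_{\mathcal I})}\big].
\]
Subspace exclusion codes are thus the only minimizers of $\E[2^{a\ell}]$ for $0<a\le1$, and its only maximizers for $a<0$. The claim follows from \eqref{eq:metrics}, and from Theorem~\ref{thm:equiv} when $\alpha=1$.

For part (b), let $G$ be a $\kappa\times n$ parity-check matrix of the code. Then $\ell$ is the dimension of the space of dual codewords supported on $\mathcal I$, so $\ell=\kappa-\rank(G_{\mathcal I^c})$. Apply the first paragraph with $1-\epsilon$ in place of $\epsilon$.
\end{proof}

\subsection{Continuous Code Specifications}
Theorems 3 and 4 of~\cite{HH} are stated for real vectors $q$. Their radius constraint for $u=\kappa-1$ is equivalent to $\sum_vq_v^2=2^{1-\kappa}$, with $q_0=0$. Both local minima are global in this setting too. The first assertion below can also be deduced from the concavity of expected matroid rank under Poisson sampling~\cite{DRY}.

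\begin{theorem}\label{thm:cont}
Let $\kappa\ge2$, $n\ge1$ and $0<\epsilon<1$. The vector $\bar q$ minimizes $l(n,\epsilon,q)$ over all probability vectors. The uniform distribution on the complement of a hyperplane minimizes it over those with $q_0=0$ and $\sum_vq_v^2\ge2^{1-\kappa}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:unif} and \eqref{eq:rank}, $\bar q$ maximizes every $\E[R_t]$. This proves the first assertion.

For the second, let $\bar r_i$ be the expected rank of $i$ independent uniform nonzero vectors of $\F_2^{\kappa-1}$. Its increment is the probability that a new vector leaves the current span, which is nonnegative and nonincreasing in $i$. Hence
\[
\Gamma(p)=\sum_{i=0}^{t-1}\binom{t-1}i p^i(1-p)^{t-1-i}\,\bar r_i
\]
is nondecreasing and concave on $[0,1]$. Pass to the quotient by the first draw, and replace the nonzero images by uniform ones. Jensen's inequality then gives
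\[
\E[R_t]\le1+\sum_vq_v\Gamma(1-q_v)\le1+\Gamma\Big(1-\sum_vq_v^2\Big)\le1+\Gamma(1-2^{1-\kappa}).
\]
For the complement of a hyperplane the images are uniform on the quotient, so equality holds throughout.
\end{proof}

\section{Conclusion}
Subspace exclusion codes and their duals are the best binary linear coset codes of their sizes over the BEWC, in every dimension and at every erasure probability in $(0,1)$. At other lengths \eqref{eq:bound} remains valid, but it need not be attained. We have not treated nonlinear encoders, larger fields, or equivocation with a fixed number of revealed bits.

\appendices

\section{Proof of Lemma \ref{lem:rec}}\label{app:rec}
Let $S$ be the span of the first $t$ draws, and write $R=R_t$ and $F_H=F_{m-1,t}(q_H)$. Since $\theta_m(\kappa)=(1-1/N)\theta_{m-1}(\kappa-1)$,
\begin{equation}
\frac{\E[\mathbf 1_{S\subseteq H}\,\theta_{m-1}(R)]}{\theta_m(\kappa)}=\frac N{N-1}\,\zeta(H)^tF_H .
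\label{eq:cond}
\end{equation}
A vector outside $S$ lies outside exactly $2^{\kappa-R-1}$ of the hyperplanes containing $S$. Thus
\[
2^{-R-1}(1-\zeta(S))=\frac1N\sum_{H\supseteq S}(1-\zeta(H)).
\]
The next draw raises the rank with probability $1-\zeta(S)$. So \eqref{eq:th1} and \eqref{eq:cond} give
\begin{equation}
F_{m,t+1}(q)-F_{m,t}(q)=\sigma\sum_H(2-s_H)s_H^tF_H .
\label{eq:recA}
\end{equation}
Next sum \eqref{eq:cond} over $H$. There are $2^{\kappa-R}-1$ hyperplanes containing $S$, so \eqref{eq:th3} gives
\begin{equation}
(1-2^{-m})\big(F_{m-1,t}(q)-F_{m,t}(q)\big)=\sigma\sum_Hs_H^tF_H .
\label{eq:recB}
\end{equation}
Subtracting $1-\rho$ times \eqref{eq:recB} from \eqref{eq:recA} proves \eqref{eq:rec}.

\section{Proof of Lemma \ref{lem:unif}}\label{app:unif}
The claim is immediate if $t=1$, $m=0$ or $\kappa=1$. We use induction on $t$ for all dimensions at once. Put $\bar s=(N-2)/(N-1)$, and define $\rho$ by $1+\rho=(1+1/t)\bar s$. Then $0\le1-\rho\le N/(N-1)$, so $0\le\eta\le1$.

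The function $(1+\rho-s)_+s^t$ on $s\ge0$ is largest at $\bar s$. For $\bar q$, every hyperplane has $s_H=\bar s$ and carries the uniform distribution on its nonzero vectors. By the induction hypothesis, $\bar q$ therefore maximizes each term on the right of \eqref{eq:rec}.

\section{Proof of Lemma \ref{lem:id}}\label{app:id}
Let $d\le t$, and suppress the argument $\kappa$. If $d<m$, put $a=m-d$ and $r=t-d$, and let $c$ be the product in the definition of $A_d(m,t)$. Then
\begin{align*}
A_d(m,t)&=c\,\theta_a(r),&
(2^m-1)A_d(m-1,t)&=c\,(2^a-1)\theta_{a-1}(r),\\
2^dA_d(m,t+1)&=c\,\theta_a(r+1),&
(N-2^d)A_{d+1}(m,t+1)&=c\,(2^a-1)2^{-r-1}\theta_{a-1}(r).
\end{align*}
Hence \eqref{eq:th2} and \eqref{eq:th1} give
\begin{align*}
A_d(m,t+1)&=2^{-m}A_d(m,t)+(1-2^{-m})A_d(m-1,t),\\
A_d(m,t)&=2^dA_d(m,t+1)-(N-2^d)A_{d+1}(m,t+1).
\end{align*}
Both identities are immediate when $d\ge m$. Adding the instances $d$ and $d+1$ of each proves \eqref{eq:C1} and \eqref{eq:C2}. The factor $i=0$ in $A_{d+1}(\kappa,m,t+1)$ equals $\sigma$, and the rest equals $A_d(\kappa-1,m-1,t)$. This proves \eqref{eq:C3}.

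For \eqref{eq:Y1}, split the paths of length $t+1$ according to their second entry. Those with $d_2=0$ contribute $Y_{d+1,t}(y)$. Those with $d_2=1$ contribute $(1-y)^tY_{d,t}(y^*)$, because $z_{i+1}(y)=(1-y)z_i(y^*)$.

The two sides of \eqref{eq:Y2} are sums over the same paths. The left side has $(z_{d_t})_+$ where the right side has $z_{d_t}$. The terms differ only if $z_{d_t}<0$, and then $z_{d+1}<0$ as well. In that case the left term is zero and the right term is nonnegative.

\section{Proof of Lemma \ref{lem:moment}}\label{app:moment}
Put $x=N-n$. Define the integers $D_v=1-nq_v$ for $v\in W$, and let $\hat D(h)=\sum_vD_v(-1)^{h\cdot v}$. Then $\hat D(0)=x$. For $h\ne0$ we have $\hat D(h)=n(1-s_H)$, where $H=h^\perp$. Let
\[
f(h)=\min\{1,\hat D(h)^2/x^2\}.
\]
Since $f(0)=1$ and $N/x-1=1/\delta$, it suffices to show that the mean of $f$ on $W$ is at least $1/x$.

Among all subspaces on which the mean of $f$ is least, choose one, $L$, of least dimension. Each nontrivial Fourier coefficient of $f|_L$ is the mean of $f$ on a hyperplane of $L$ minus its mean on $L$. It is therefore strictly positive. Fourier inversion now gives $f(h)<f(0)=1$ for every nonzero $h\in L$. Hence $f=\hat D^2/x^2$ on all of $L$.

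For a coset $K$ of $L^\perp$, let $D(K)=\sum_{v\in K}D_v$. This is an integer, so Parseval's identity on $L$ gives
\[
\frac1{|L|}\sum_{h\in L}f(h)=\frac1{x^2}\sum_KD(K)^2\ge\frac1{x^2}\sum_KD(K)=\frac1x .
\]
By the choice of $L$, the mean on $W$ is at least as large.

\section{Proof of Lemma \ref{lem:shape}}\label{app:shape}
We first describe the curvature of $V$. We then reduce \eqref{eq:major} to three scalar inequalities and verify them.

\subsection{Curvature of the Bounding Function}
Put $f=V/\theta_m(t)$. For $y\ge0$ we have $f=\sum_{d<t}\alpha_dY_{d,t}$, where $\alpha_d=a_d+a_{d+1}$ and
\[
a_d=\prod_{i=0}^{d-1}\frac{2^{m-i}-1}{(2^{\kappa-i}-1)(2^{t-i}-1)}\quad(d\le m),\qquad a_d=0\quad(d>m).
\]
Since $m\le\min\{\kappa,t\}$, we have $a_1\le\min\{\delta_\kappa,\delta_t\}$, and $a_{d+1}\le\delta_{t-d}\,a_d$ for $d<t$. It follows that
\begin{equation}
\alpha_d\le w_da_1\quad(1\le d<t),\qquad\text{where } w_d=2^{t-d}\prod_{i=1}^d\delta_{t-i}.
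\label{eq:w}
\end{equation}
It also follows that $\alpha_{d+1}\le2a_{d+1}\le\alpha_d/2$ for $d\le t-2$.

The function $f$ is continuous. On $[1,\infty)$ it equals $\alpha_0+\alpha_1z_1$. On $[0,\delta_{t-1}]$ all factors in \eqref{eq:V} lie in $[0,1]$. On $[\delta_{j+1},\delta_j]$, with $1\le j\le t-2$, we have $z_0,\dots,z_j\in[0,1]$ and $z_{j+1}\in[-2,0]$. There $Y_{d,t}=0$ for $d>j+1$, and
\[
\alpha_jY_{j,t}+\alpha_{j+1}Y_{j+1,t}
=\alpha_j(Y_{j,t}-Y_{j,t-1})+(\alpha_j+\alpha_{j+1}z_{j+1})Y_{j,t-1}.
\]
The difference $Y_{j,t}-Y_{j,t-1}$ is the sum over the paths with $d_2=1$, and $\alpha_j+\alpha_{j+1}z_{j+1}\ge0$. On each of these bounded intervals, $f$ is therefore a sum of products of nonnegative nonincreasing affine functions. So it is convex and nonincreasing on each. Its affine continuation to $y<0$ is nonincreasing too, and $f(1)=1+a_1$. This proves part (a).

On each interval, a path contributes either zero or a product of factors that are at most one, with at most one factor negative. The second derivative of such a product is at most its second derivative at $y=0$. Thus, away from the points $\delta_j$ and zero,
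\begin{equation}
0\le f''\le2B,\qquad B=b_ta_1,\qquad b_t=\sum_{d=1}^{t-1}w_dc_d,\qquad c_d=\tfrac12Y_{d,t}''(0).
\label{eq:B}
\end{equation}
The only paths whose derivative jumps at $\delta_j$ are those ending in $j-1,j,j+1$. Near $\delta_j$ they contribute $\alpha_{j+1}Y_{j-1,t-2}\,(z_j)_+z_{j+1}$. So $f'$ can jump only at $\delta_j$ with $1\le j\le t-2$, and there it \emph{decreases} by
\begin{equation}
J_j=2^j\alpha_{j+1}Y_{j-1,t-2}(\delta_j)\le2^j\binom{t-3}{j-1}\alpha_{j+1}.
\label{eq:J}
\end{equation}

\subsection{Reduction to Scalar Inequalities}
Let $s_0=1-\delta$, $s_1=(1+\delta)/2$ and $y(s)=(1+\delta)/s-1$. Then $y(1)=\delta$, $y(s_0)=\delta^*$ and $y(s_1)=1$. Define
\[
P(\delta)=\min\left\{4,\frac{(1+\delta)^2}{1-\delta}\right\},\qquad
\gamma_0=\frac{(1+\delta)^2B}{f(\delta)},\qquad
\gamma=\frac{P(\delta)B}{f(\delta)}.
\]
Since $f(\delta)\ge1+a_1$, we have $\gamma_0\le\gamma\le4B$. If $\delta_{j+1}<\delta<\delta_j$ for some $1\le j\le t-2$, put
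\[
\lambda=\frac{s_0(1+\delta_j)J_j}{\delta f(\delta)},
\]
and otherwise put $\lambda=0$. The next subsection proves that
\begin{equation}
4B\le\min\{t,t^2/4\},\qquad\lambda\le t-1,\qquad
T_1+T_2\le t(t-1)+\frac{t(t-1)(t-2)}{3s_0},
\label{eq:scalar}
\end{equation}
where $T_1=\gamma(t-2+1/\delta)$ and $T_2=\lambda(t+1/\delta)$. Here we deduce part (b) from \eqref{eq:scalar}.

Consider $g(s)=sf(y(s))/f(\delta)$. Away from finitely many points,
\[
g'(s)=\frac{f(y)-(1+y)f'(y)}{f(\delta)},\qquad
0\le g''(s)=\frac{(1+\delta)^2f''(y)}{s^3f(\delta)}\le\frac{2\gamma_0}{s^3},
\]
and $g''=0$ for $s<s_1$. All jumps of $g'$ are downward. The jump where $y(s)=\delta_j$ has size $(1+\delta_j)J_j/f(\delta)$. Let $g'(1)\ge1$ denote the left derivative. For $s>1$ we then have
\[
g(s)\le1+g'(1)(s-1)+\gamma_0(s-1)^2 .
\]
From now on, \emph{redefine} $g$ on $s>1$ to equal this quadratic. Set
\[
\beta=t-1+g'(1)\ge t,\qquad\rho=1/\beta,\qquad\varphi(s)=\big(1+\beta(1-s)\big)s^{t-1}g(s).
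\]
Then $\varphi(1)=1$ and $\varphi'(1)=0$. We have $\Omega(s)=\Omega(1)\varphi(s)$ for $s\le1$, and $\Omega(s)\le\Omega(1)\varphi(s)_+$ for all $s>0$. Also $\varphi(s_0)\ge0$ by hypothesis. Part (b) therefore follows from two claims:
\begin{enumerate}[label=(\roman*)]
\item $\varphi_+$ is nondecreasing on $(0,1]$;
\item $(1-\varphi(s))/(1-s)^2\ge(1-\varphi(s_0))/\delta^2$ for $s>s_0$, $s\ne1$.
\end{enumerate}

\emph{Proof of (i).} The set of $s\le1$ with $g(s)>0$ is an interval ending at one. On it put $v=1/s-1$, so that $y-\delta=(1+\delta)v$. By \eqref{eq:B} and the direction of the jumps, $|f'(y)|\ge|f'(\delta+)|-2B(y-\delta)$. Also $\beta-t=(1+\delta)|f'(\delta+)|/f(\delta)$ and $f(y)\le f(\delta)$. Hence, wherever the derivative exists,
\[
\frac{s\varphi'(s)}{\varphi(s)}
=t+\frac{(1+y)|f'(y)|}{f(y)}-\frac\beta{1+(\beta+1)v}
\ge\max\{t,\beta-2\gamma_0v\}-\frac\beta{1+(\beta+1)v}.
\]
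If $v\ge1/t$, the last fraction is at most $t$. If $v<1/t$, then
\[
\beta-\frac\beta{1+(\beta+1)v}=\frac{\beta v}{v+1/(\beta+1)}\ge\frac{t^2v}2\ge2\gamma_0v .
\]
In both cases $\varphi'\ge0$, which proves (i).

\emph{Proof of (ii).} For $s>s_0$ with $s\ne1$, the divided differences of $g$ satisfy
\begin{equation}
g[1,s]\ge1,\qquad g[1,1,s]\le\gamma,\qquad g[1,s,s_0]\ge-\lambda/s_0 .
\label{eq:dd}
\end{equation}
For $s>1$ the first two bounds follow from the definition of $g$. For $s<1$ the first holds because $g(s)\le s$. For the second, when $s<1$,
\[
(1-s)^2g[1,1,s]=\int_s^1\big(g'(1)-g'(v)\big)\,dv
\le\gamma_0\int_s^1\big(\max\{v,s_1\}^{-2}-1\big)\,dv .
\]
The last integrand is at most $v^{-2}-1$, and also at most $2(1-v)/s_1^2$. So $g[1,1,s]\le\gamma_0\min\{1/s_0,1/s_1^2\}=\gamma$.

For the third bound, note that $\delta<\delta_j<\delta^*$ is equivalent to $\delta_{j+1}<\delta<\delta_j$. Thus on $[s_0,\infty)$ the function $g$ is convex apart from at most one downward jump of $g'$, of size $\lambda\delta/s_0$. A unit jump contributes at most $1/\delta$ in absolute value to a second divided difference whose nodes span a length of at least $\delta$. This proves \eqref{eq:dd}.

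Since $(1-\varphi(s))/(1-s)^2=-\varphi[1,1,s]$, claim (ii) says that $\varphi[1,1,s,s_0]\le0$. Let $\Psi(s)=s^{t-1}g(s)$ and $h_i=\sum_{a=0}^is^as_0^{i-a}$, so that $h_i\ge(i+1)s_0^i$. The product rule for divided differences gives
\begin{align*}
-\varphi[1,1,s,s_0]&=\beta\,\Psi[1,s,s_0]-\Psi[1,1,s,s_0],\\
\Psi[v,s,s_0]&=g(v)\sum_{i=0}^{t-3}v^{t-3-i}h_i+g[v,s]\,h_{t-2}+g[v,s,s_0]\,s_0^{t-1}.
\end{align*}
Apply $\beta-\partial/\partial v$ to the second line at $v=1$, and use $g[1,1,s,s_0]=(g[1,1,s]-g[1,s,s_0])/\delta$. This yields
\begin{align*}
-\varphi[1,1,s,s_0]={}&\sum_{i=0}^{t-3}(i+2)h_i+\big(\beta g[1,s]-g[1,1,s]\big)h_{t-2}\\
&+\left(\Big(\beta+\frac1\delta\Big)g[1,s,s_0]-\frac{g[1,1,s]}\delta\right)s_0^{t-1}.
\end{align*}
Now use \eqref{eq:dd}, the bound $\gamma\le t\le\beta$, and $\sum_{i=0}^{t-3}(i+1)(i+2)=t(t-1)(t-2)/3$. We obtain
\[
\frac{-\varphi[1,1,s,s_0]}{s_0^{t-2}}\ge\frac{t(t-1)(t-2)}{3s_0}+(t-1)(\beta-\gamma)-\Big(\beta+\frac1\delta\Big)\lambda-\frac{\gamma s_0}\delta .
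\]
Since $\lambda\le t-1$, the right side does not increase when $\beta$ is replaced by $t$. It is then nonnegative by the last inequality of \eqref{eq:scalar}. This proves (ii).

\subsection{Verification of the Scalar Inequalities}
For $t=2$ we have $B=\lambda=0$, and \eqref{eq:scalar} holds. Assume $t\ge3$.

\emph{The constants $b_t$.} Let $\mathsf e_i$ and $\mathsf h_i$ be the elementary and complete symmetric polynomials of degree $i$ in $1,3,\dots,2^d-1$. Near zero, $Y_{d,t}$ is $z_1\cdots z_d$ times the complete symmetric polynomial of degree $t-1-d$ in $z_0,\dots,z_d$. The latter equals $\sum_i\binom{t-1}{d+i}\mathsf h_i(-y)^i$. Since $\mathsf e_1\mathsf h_1=\mathsf e_2+\mathsf h_2$, it follows that
\[
c_d=\binom t{d+1}\mathsf e_2+\binom t{d+2}\mathsf h_2 .
\]
For $t\le6$ this gives the following values.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|l|l|l}
t&c_1,c_2,\dots&w_1,w_2,\dots&b_t\\\hline
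3&1,\ 3&\frac43,\ \frac23&=10/3\\
4&4,\ 25,\ 31&\frac87,\ \frac4{21},\ \frac2{21}&<12.3\\
5&10,\ 95,\ 245,\ 196&\frac{16}{15},\ \frac8{105},\ \frac4{315},\ \frac2{315}&<22.3\\
6&20,\ 255,\ 1005,\ 1656,\ 1002&\frac{32}{31},\ \frac{16}{465},\ \frac8{3255},\ \frac4{9765},\ \frac2{9765}&<32.8
\end{array}
\]
For $t\ge7$ we have $w_1c_1\le\frac{64}{63}\binom t3$. There are $\binom{t-1}d$ paths ending at $d$, each with at most $t-1$ nonconstant factors. Hence $w_dc_d\le\binom{t-1}2p_d$, where $p_d=w_d\binom{t-1}d(2^d-1)^2$.

Raising $t$ by one multiplies $p_d$ by at most $2^{1-d}t/(t-d)$. So $p_2<2.22$ and $p_3<0.54$, by their values at $t=7$. For $3\le d\le t-2$,
\[
\frac{p_{d+1}}{p_d}=\frac{t-1-d}{2(d+1)(2^{t-1-d}-1)}\left(\frac{2^{d+1}-1}{2^d-1}\right)^2\le\frac{225}{392}<0.6 .
\]
Summing the geometric series gives
\begin{equation}
b_t\le1.02\binom t3+3.6\binom{t-1}2\qquad(t\ge7).
\label{eq:bt}
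\end{equation}

\emph{A bound on $T_1$.} Since $a_1\le\min\{\delta,\delta_t\}$ and $f(\delta)\ge1$,
\[
T_1\le b_t\min\{\delta,\delta_t\}\,P(\delta)\,(t-2+1/\delta).
\]
The right side increases on $(0,\delta_t]$. On $[\delta_t,1/3]$ it is convex, being a Laurent series in $\delta$ with nonnegative coefficients. For $\delta\ge1/3$ it is at most $4(t+1)\delta_tb_t$. Therefore
\begin{equation}
T_1\le b_t\max\left\{\frac{(1+\delta_t)^2\big(1+(t-2)\delta_t\big)}{1-\delta_t},\ 4(t+1)\delta_t\right\}.
\label{eq:T1}
\end{equation}
Both entries decrease with $t$. Their maximum is below $1.39$ for $t\ge4$, and below $1.07$ for $t\ge7$.

\emph{A bound on $T_2$.} If $\lambda\ne0$, then $1/\delta<2^{j+1}-1$, and so $\lambda\le2^{j+1}J_j$. By \eqref{eq:J} and $\alpha_{j+1}\le2a_{j+1}$,
\[
T_2\le(t+2^{j+1}-1)\,4^{j+1}\binom{t-3}{j-1}\prod_{i=0}^j\delta_{t-i}.
\]
For $t\ge j+2$, raising $t$ by one multiplies this bound by at most $\frac76j2^{-j-1}<1$. Along $t=j+2$, raising $j$ by one multiplies it by at most $8\delta_{j+3}<1$. Its values at $(t,j)=(4,1)$ and $(4,2)$ are $16/15$ and $704/315$. Hence $T_2<2.3$ and $\lambda<1$ whenever $t\ge4$.

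\emph{The case $t\ge4$.} The right side of the last inequality in \eqref{eq:scalar} is at least
\[
\frac{t^3-t}3=2\binom t3+2\binom t2 .
\]
For $t=4,5,6$ this equals $20$, $40$ and $70$, while $1.39\,b_t+2.3$ is less than $19.4$, $33.3$ and $47.9$. For $t\ge7$, use \eqref{eq:bt} and $\binom{t-1}2\le\frac37\binom t3$ to get
\[
1.07\,b_t+2.3\le1.1\binom t3+3.9\binom{t-1}2+2.3\le2\binom t3+2\binom t2 .
\]
It remains to bound $B\le b_t\delta_t$. This is at most one by the table for $t\le6$, and by $b_t\le(t^3-t)/3\le2^t-1$ for $t\ge7$. Thus \eqref{eq:scalar} holds.

\emph{The case $t=3$.} Here $4B\le40/21<9/4$, and we need $T_1+T_2\le6+2/s_0$. If $\delta\le1/3$, then $\lambda=0$. The endpoint argument used for \eqref{eq:T1} gives $T_1\le\frac{10}3\max\{\frac{256}{147},\frac{32}{21}\}<6$.

If $\delta>1/3$, then $6+2/s_0>9$. We have $a_1/f(\delta)\le a_1/(1+a_1)\le1/8$ and $J_1\le4a_1/3$. Hence
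\[
\gamma\le\tfrac5{12}P(\delta),\qquad\lambda\le\frac{1-\delta}{3\delta}<\frac23 .
\]
For $1/3<\delta\le2/5$, convexity gives $T_1\le\frac5{12}\cdot\frac{(1+\delta)^3}{\delta(1-\delta)}<4.8$, and $T_2\le4$. For $\delta\ge2/5$ we have $T_1\le35/6$ and $T_2\le11/4$. In both ranges $T_1+T_2<9$. This proves \eqref{eq:scalar}, and with it the lemma.

\end{document}
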